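\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\hh}{{\boldsymbol h}}
\newcommand{\ii}{{\boldsymbol i}}
\newcommand{\jj}{{\boldsymbol j}}
\newcommand{\kk}{{\boldsymbol k}}
\newcommand{\mm}{{\boldsymbol m}}
\newcommand{\nn}{{\boldsymbol n}}
\newcommand{\btheta}{{\boldsymbol\theta}}
\newcommand{\bu}{\mathbf 1}
\newcommand{\xx}{{\mathbf x}}
\newcommand{\uu}{{\mathbf u}}
\newcommand{\vv}{{\mathbf v}}
\newcommand{\e}{{\rm e}}
\newcommand{\im}{{\rm i}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\glt}{\sim_{\textup{GLT}}}
\newcommand{\acs}{\xrightarrow{\textup{a.c.s.}}}
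\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\diag}{diag}

\title{Rectangular GLT sequences in a local Fourier basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized locally Toeplitz (GLT) sequences with rectangular blocks were introduced by Barbarino, Garoni, Mazza, and Serra-Capizzano, who deduced their properties from the theory of square GLT sequences. We give a short direct proof of these properties, for any number of levels and any fixed block sizes, that uses no result of the square theory. The proof rests on one explicit change of basis, which turns every GLT sequence, up to a zero-distributed error, into block diagonal matrices whose blocks approximate the symbol in measure. We also reprove the distribution theorem of the same authors for one-dimensional B-spline saddle point matrices on uniform meshes with a real $L^1$ coefficient. This includes the Schur complements, provided that the leading blocks are invertible and the coefficient is non-zero almost everywhere.
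\end{abstract}

\noindent\textbf{Key words.} rectangular GLT sequences, singular value and eigenvalue distribution, discrete Fourier transform, pseudoinverse, Schur complement, B-splines

\smallskip
\noindent\textbf{AMS subject classifications.} 15A18, 15B05, 47B06, 65N30

\tableofcontents

\section{Introduction}

When a system of differential equations is discretized with different finite element (FE) spaces for different unknowns, each mesh produces a block matrix whose off-diagonal blocks are rectangular. To describe the spectrum of this matrix, or of its Schur complement, as the mesh is refined, one would like to proceed in two steps.
\begin{itemize}[leftmargin=*]
\item Attach to each sequence of blocks a matrix-valued function, its symbol, that describes the asymptotic distribution of its singular values.
\item Add, multiply, invert, and assemble the symbols instead of the matrices.
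\end{itemize}
Generalized locally Toeplitz (GLT) sequences make this procedure rigorous.

The subject goes back to Kac, Murdock, and Szeg\H o \cite{KMS}, Tyrtyshnikov \cite{Ty}, Tilli \cite{Tilli}, and Serra-Capizzano \cite{Serra}. Square blocks are treated in the long papers \cite{bg,bgd}. Rectangular blocks were introduced by Barbarino, Garoni, Mazza, and Serra-Capizzano \cite{rect}, whose main results are a complete calculus \cite[Section~5]{rect} and a distribution theorem for higher-order FE matrices \cite[Section~6.4]{rect}. They pad the blocks with zeros and transfer the properties from the square theory. Their proofs therefore depend on that theory, including its locally Toeplitz operators, its approximation theorems for distributions, and its theorem on pseudoinverses. The application also depends on the analysis of stiffness matrices in \cite[Lemma~6.12]{bg}. The recent account \cite{tensor} simplifies the definition of GLT sequences but still refers to the earlier literature for the proofs.

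In this paper we prove both results of \cite{rect} in full (Theorems~\ref{calculus} and~\ref{FE}) without assuming anything about GLT sequences. The idea is as follows. We cut the domain of the symbols into $N$ cells of equal measure, where $N$ is the number of block rows, and we attach to the cells $C$ an orthonormal basis of localized Fourier vectors $\uu_C$. To a step function $g$ with matrix values $g_C$ we associate
\[ \Phi_\nn(g)=\sum_C\uu_C\uu_C^*\otimes g_C. \]
This map preserves sums, products, adjoints, and singular value distributions \emph{exactly}, whatever the shape of $g$. All the errors that arise in passing to the limit are controlled by counting the singular values above a threshold. Pseudoinverses are handled by the identity $A^*AA^\dag=A^*$. A single lemma on band matrices then identifies the symbols of banded Toeplitz matrices, diagonal sampling matrices, and FE matrices with $L^1$ coefficients.

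The closest earlier work is Barbarino's normal form \cite{NF}; see also Barbarino and Garoni \cite{normal}. The basis used here, made of about $\sqrt n$ Fourier blocks per level, is essentially his, and so is the view that simultaneous diagonalization explains the GLT algebra. In \cite{NF}, the normal form is derived from the GLT theory for scalar one-level sequences. We reverse this order: by requiring the diagonal blocks to converge to the symbol in measure, we make the normal form a characterization, and we derive the theory from it. The link between matrix approximation and convergence in measure is developed in \cite{equiv}, and we borrow from \cite{rect} the adjustment of the matrix sizes in the FE application.

Section~\ref{prel} contains the definitions and the counting inequalities. Section~\ref{op} studies $\Phi_\nn$, and Section~\ref{glt} shows that it generates exactly the GLT sequences. The resulting calculus is stated in Section~\ref{summ} and applied to FE matrices in Section~\ref{appl}.

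\section{Preliminaries}\label{prel}

\subsection{General notation and terminology}

We fix $d\ge1$ and a sequence of multi-indices $\nn=\nn(n)\in\mathbb N^d$ with $\min(\nn)\to\infty$, and we set $N=n_1\cdots n_d$. Operations and inequalities on multi-indices are componentwise. We let $\Omega=[0,1]^d\times[-\pi,\pi]^d$, with Lebesgue measure $\mu$ normalized by $\mu(\Omega)=1$. A \emph{symbol} is a measurable function $\kappa(\xx,\btheta)$ from $\Omega$ to some $\mathbb C^{r\times s}$. The spectral norm, trace norm, and Moore--Penrose pseudoinverse of $X$ are $\|X\|$, $\|X\|_1$, and $X^\dag$, and $r\wedge s=\min(r,s)$.

An \emph{$(r,s)$-block matrix-sequence} $\{A_\nn\}_n$ consists of matrices of size $Nr\times Ns$. They are divided into $r\times s$ blocks $(A_\nn)_{\ii,\jj}$, with $\bu\le\ii,\jj\le\nn$ in lexicographic order. Blocks with indices outside this range are read as zero. For $\mathbb C^{r\times s}$-valued functions $a$ on $[0,1]^d$ and $f\in L^1([-\pi,\pi]^d)$, the diagonal sampling and Toeplitz matrices are
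\[ D_\nn(a)=\diag_{\ii=\bu,\ldots,\nn}a(\ii/\nn),\qquad T_\nn(f)=[f_{\ii-\jj}]_{\ii,\jj=\bu}^\nn,\qquad f_\kk=\int_\Omega f(\btheta)\,\e^{-\im\kk\cdot\btheta}\dd\mu. \]

\subsection{Distributions, a.c.s., and GLT sequences}

Let $\{A_n\}_n$ be a sequence of matrices whose dimensions tend to infinity, and let $\kappa$ be an $r\times s$ symbol. We write $\{A_n\}_n\sim_\sigma\kappa$ if, for each continuous $F$ with compact support, the mean of $F$ over the singular values of $A_n$ tends to
\[ \int_\Omega\frac1{r\wedge s}\sum_{i=1}^{r\wedge s}F(\sigma_i(\kappa))\dd\mu. \]
For square matrices and symbols, $\sim_\lambda$ is defined in the same way with eigenvalues. A sequence is \emph{zero-distributed} if it is $\sim_\sigma0$.

\begin{definition}[approximating class of sequences]
For $(r,s)$-block matrix-sequences, $\{B_{\nn,m}\}_n\acs\{A_\nn\}_n$ means that there are numbers $c(m),\omega(m)\to0$ with the following property: for each $m$ and all sufficiently large $n$, the matrix $A_\nn-B_{\nn,m}$ is the sum of a matrix of rank at most $c(m)N$ and a matrix of norm at most $\omega(m)$.
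\end{definition}

We use the definition of GLT sequences in \cite[Definition~2.3]{tensor}. Remark~\ref{defs} checks that it agrees with the one in \cite{rect}.

\begin{definition}[GLT sequence]\label{defGLT}
Let $\{A_\nn\}_n$ be an $(r,s)$-block matrix-sequence and $\kappa$ an $r\times s$ symbol. We write $\{A_\nn\}_n\glt\kappa$ if there are a.e.\ continuous scalar functions $a_{i,m}$ and $\mathbb C^{r\times s}$-valued $L^1$ functions $f_{i,m}$, finitely many for each $m$, such that
\begin{equation}\label{eq:GLT}
\sum_ia_{i,m}(\xx)f_{i,m}(\btheta)\to\kappa(\xx,\btheta)\ \text{ a.e.},\qquad
\Bigl\{\sum_iD_\nn(a_{i,m}I_r)T_\nn(f_{i,m})\Bigr\}_n\acs\{A_\nn\}_n.
\end{equation}
\end{definition}

\subsection{Counting singular values}

For $t>0$, a matrix $X$ of size $Nr\times Ns$, and a symbol $\kappa$, let
\[ \nu(X,t)=\frac{\#\{i:\sigma_i(X)>t\}}N,\qquad\nu(\kappa,t)=\int_\Omega\#\{i:\sigma_i(\kappa)>t\}\dd\mu. \]
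By the Eckart--Young theorem, every matrix $X$ satisfies
\begin{equation}\label{eq:EY}
\#\{i:\sigma_i(X)>t\}=\min\{\rank R:\ X=R+E,\ \|E\|\le t\}.
\end{equation}
If $X=R+E$ and $Y=R'+E'$, then $X+Y=(R+R')+(E+E')$ and $XY=(RY+ER')+EE'$. Hence, for both matrices and symbols,
\begin{equation}\label{eq:count}
\nu(X+Y,t+t')\le\nu(X,t)+\nu(Y,t'),\qquad\nu(XY,tt')\le\nu(X,t)+\nu(Y,t').
\end{equation}
Our three notions of smallness can all be expressed through $\nu$.
\begin{enumerate}[label=\textbf{N\,\arabic*.},leftmargin=32pt]
\item $\kappa_m\to\kappa$ in measure if and only if $\nu(\kappa-\kappa_m,t)\to0$ for all $t>0$. Moreover, $\nu(\kappa,t)\to0$ as $t\to\infty$.
\item $\{Z_\nn\}_n\sim_\sigma0$ if and only if $\nu(Z_\nn,t)\to0$ for all $t>0$, if and only if $Z_\nn=R_\nn+E_\nn$ with $\rank R_\nn=o(N)$ and $\|E_\nn\|\to0$.
\item $\{B_{\nn,m}\}_n\acs\{A_\nn\}_n$ if and only if $\lim_m\limsup_n\nu(A_\nn-B_{\nn,m},t)=0$ for all $t>0$.
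\end{enumerate}
Indeed, \textbf{N\,1} follows from $\mu\{\|\kappa\|>t\}\le\nu(\kappa,t)\le r\,\mu\{\|\kappa\|>t\}$. The first equivalence in \textbf{N\,2} is the usual description of convergence to the point mass at $0$. The other two equivalences follow from \eqref{eq:EY}; to obtain the decompositions, let $t$ tend to $0$ sufficiently slowly with $n$ in \textbf{N\,2} and with $m$ in \textbf{N\,3}.

\section{Local Fourier operator}\label{op}

\subsection{Definition of the local Fourier operator}

For $l=1,\ldots,d$, split $\{1,\ldots,n_l\}$ into $\lfloor\sqrt{n_l}\rfloor$ intervals whose lengths differ by at most one. Products of these intervals are called \emph{boxes}. The side lengths $L_1,\ldots,L_d$ of a box $Q$ satisfy $L_l\to\infty$ and $L_l/n_l\to0$, uniformly in $Q$.

For each box $Q$, divide $[-\pi,\pi)^d$ into $|Q|=L_1\cdots L_d$ equal half-open rectangles $\Theta$, with $L_l$ of them along direction $l$. The sets $C=\{\xx:\lceil\nn\xx\rceil\in Q\}\times\Theta$ are the \emph{cells over $Q$}. Altogether there are $N$ cells. They partition $\Omega$ up to a null set, each has measure $1/N$, and their diameters tend to $0$ uniformly. Let $\btheta_C$ be the lower corner of $\Theta$, and define $\uu_C\in\mathbb C^N$ by
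\[ (\uu_C)_\jj=|Q|^{-1/2}\e^{-\im\jj\cdot\btheta_C}\quad\text{if }\jj\in Q,\qquad(\uu_C)_\jj=0\quad\text{otherwise}. \]
Summing a geometric series in each direction gives
\begin{equation}\label{eq:DFT}
\frac1{|Q|}\sum_{C\text{ over }Q}\e^{-\im(\ii-\jj)\cdot\btheta_C}=\delta_{\ii,\jj},\qquad\ii,\jj\in Q,
\end{equation}
so the matrix $U$ with columns $\uu_C$ is unitary. An \emph{$\nn$-step function} is a symbol $g$ that takes a constant value $g_C$ on each cell $C$.

\begin{definition}[local Fourier operator]
For an $r\times s$ $\nn$-step function $g$, let
\[ \Phi_\nn(g)=\sum_C\uu_C\uu_C^*\otimes g_C=(U\otimes I_r)\Bigl(\diag_Cg_C\Bigr)(U\otimes I_s)^*. \]
\end{definition}

The map $\Phi_\nn$ is linear. The second expression shows that, whenever the sizes are compatible,
\begin{equation}\label{eq:exact}
\Phi_\nn(g)^*=\Phi_\nn(g^*),\qquad\Phi_\nn(g)\Phi_\nn(h)=\Phi_\nn(gh),\qquad\nu(\Phi_\nn(g),t)=\nu(g,t),
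\end{equation}
and that $\Phi_\nn(J)=I_N\otimes J$ for a constant matrix $J$.

\begin{definition}[local Fourier form]\label{defapprox}
We write $\{A_\nn\}_n\approx\kappa$ if
\begin{equation}\label{eq:form}
A_\nn=\Phi_\nn(\kappa_\nn)+Z_\nn,
\end{equation}
where the $\kappa_\nn$ are $\nn$-step functions converging to $\kappa$ in measure and $\{Z_\nn\}_n\sim_\sigma0$.
\end{definition}

We will see in Theorem~\ref{same} that $\approx$ and $\glt$ are the same relation. For now, note that $\approx$ respects linear combinations and adjoints, by \eqref{eq:exact} and \textbf{N\,2}.

\begin{lemma}\label{exist}
Every symbol $\kappa$ is the limit in measure of $\nn$-step functions $\kappa_\nn$, which can be taken independent of $\btheta$ if $\kappa$ is. In particular, there is a sequence $\{A_\nn\}_n\approx\kappa$.
\end{lemma}
\begin{proof}
Fix a metric for convergence in measure. The distance from $\kappa$ to the $\nn$-step functions tends to $0$ when $\kappa$ is continuous, because the cells shrink. It therefore tends to $0$ for every $\kappa$, because continuous functions are dense. The same argument applies to functions of $\xx$ alone. Finally, take $A_\nn=\Phi_\nn(\kappa_\nn)$.
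\end{proof}

\subsection{Singular value and spectral distribution}

\begin{proposition}\label{dist}
Let $\{A_\nn\}_n\approx\kappa$. Then, for $0<t<t'$,
\begin{equation}\label{eq:key}
\limsup_n\nu(A_\nn,t')\le\nu(\kappa,t),\qquad\nu(\kappa,t')\le\liminf_n\nu(A_\nn,t).
\end{equation}
Moreover, $\{A_\nn\}_n\sim_\sigma\kappa$, and $\{A_\nn\}_n$ determines $\kappa$ a.e. If the $A_\nn$ are Hermitian, then $\kappa$ is Hermitian a.e.\ and $\{A_\nn\}_n\sim_\lambda\kappa$.
\end{proposition}
\begin{proof}
Write $A_\nn$ as in \eqref{eq:form} and let $\varepsilon=(t'-t)/2$. Both $\nu(Z_\nn,\varepsilon)$ and $\nu(\kappa-\kappa_\nn,\varepsilon)$ tend to $0$. By \eqref{eq:count} and \eqref{eq:exact},
\begin{align*}
\nu(A_\nn,t')&\le\nu(\kappa_\nn,t+\varepsilon)+o(1)\le\nu(\kappa,t)+o(1),\\
\nu(\kappa,t')&\le\nu(\kappa_\nn,t+\varepsilon)+o(1)\le\nu(A_\nn,t)+o(1),
\end{align*}
which is \eqref{eq:key}. Thus $\nu(A_\nn,t)\to\nu(\kappa,t)$ at every continuity point $t>0$ of $\nu(\kappa,\cdot)$. After division by $r\wedge s$, these are the tail functions of the probability distributions compared in the definition of $\sim_\sigma$. These distributions therefore converge weakly, and $\{A_\nn\}_n\sim_\sigma\kappa$. If also $\{A_\nn\}_n\approx\xi$, then $\{O\}_n\approx\kappa-\xi$, and \eqref{eq:key} gives $\kappa=\xi$ a.e.

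Suppose that the $A_\nn$ are Hermitian. Then $\kappa=\kappa^*$ a.e.\ by uniqueness. Taking Hermitian parts in \eqref{eq:form}, we may assume that $\kappa_\nn$ and $Z_\nn$ are Hermitian. For $t\in\mathbb R$, define $\nu_\lambda(\cdot,t)$ like $\nu(\cdot,t)$, with eigenvalues in place of singular values. We have $\nu_\lambda(\Phi_\nn(\kappa_\nn),t)=\nu_\lambda(\kappa_\nn,t)$, and Weyl's inequality gives $\nu_\lambda(X+Y,t+\varepsilon)\le\nu_\lambda(X,t)+\nu(Y,\varepsilon)$ for Hermitian $X,Y$. The two displayed lines thus hold for $\nu_\lambda$ and all real $t<t'$, and $\{A_\nn\}_n\sim_\lambda\kappa$ follows as before.
\end{proof}

\subsection{Algebraic properties}

\begin{proposition}\label{alg}
Let $\{A_\nn\}_n\approx\kappa$ and $\{B_\nn\}_n\approx\xi$.
\begin{enumerate}[leftmargin=*]
\item If the product $\kappa\xi$ is defined, then $\{A_\nn B_\nn\}_n\approx\kappa\xi$.
\item If $\kappa$ has full rank a.e., then $\{A_\nn^\dag\}_n\approx\kappa^\dag$.
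\end{enumerate}
\end{proposition}
\begin{proof}
1. If $\{Z_\nn\}_n\sim_\sigma0$ and $\{X_\nn\}_n\approx\chi$, then \eqref{eq:count} and \eqref{eq:key} give, for all $t,M>0$,
\[ \limsup_n\nu(Z_\nn X_\nn,t)\le\limsup_n\bigl[\nu(Z_\nn,t/(2M))+\nu(X_\nn,2M)\bigr]\le\nu(\chi,M). \]
Letting $M\to\infty$, we see that $\{Z_\nn X_\nn\}_n\sim_\sigma0$. The same holds for a product in the opposite order. Now write $A_\nn=\Phi_\nn(\kappa_\nn)+Z_\nn$ and $B_\nn=\Phi_\nn(\xi_\nn)+W_\nn$ as in \eqref{eq:form}. Then
\[ A_\nn B_\nn=\Phi_\nn(\kappa_\nn\xi_\nn)+\Phi_\nn(\kappa_\nn)W_\nn+Z_\nn B_\nn. \]
The last two terms are zero-distributed, and $\kappa_\nn\xi_\nn\to\kappa\xi$ in measure.

2. Passing to adjoints if necessary, assume that $\kappa$ is $r\times s$ with $r\ge s$, so that $\kappa^\dag=(\kappa^*\kappa)^{-1}\kappa^*$ a.e. By Lemma~\ref{exist}, there is a sequence $\{G_\nn\}_n\approx(\kappa^*\kappa)^{-1}$. By part~1, $\{I-G_\nn A_\nn^*A_\nn\}_n\approx O$, so Proposition~\ref{dist} and \textbf{N\,2} give
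\[ I-G_\nn A_\nn^*A_\nn=R_\nn+E_\nn,\qquad\rank R_\nn=o(N),\qquad\|E_\nn\|\to0. \]
Multiply on the right by $A_\nn^\dag$ and use $A_\nn^*A_\nn A_\nn^\dag=A_\nn^*$. For large $n$, this yields
\[ A_\nn^\dag=(I-E_\nn)^{-1}\bigl(G_\nn A_\nn^*+R_\nn A_\nn^\dag\bigr). \]
The first factor is $\approx I_s$, since its distance from $I$ in norm tends to $0$. The second is $\approx\kappa^\dag$, since $R_\nn A_\nn^\dag$ has rank $o(N)$. Part~1 concludes the proof.
\end{proof}

In particular, if $\{A_\nn\}_n\approx\kappa$ and $J,J'$ are constant matrices of compatible sizes, multiplication by $\Phi_\nn(J)$ and $\Phi_\nn(J')$ gives
\begin{equation}\label{eq:J}
\bigl\{[J(A_\nn)_{\ii,\jj}J']_{\ii,\jj=\bu}^\nn\bigr\}_n\approx J\kappa J'.
\end{equation}

\subsection{Convergence results}

\begin{proposition}\label{conv}
Let $\{B_{\nn,m}\}_n\approx\kappa_m$ for every $m$. Any two of the following imply the third:
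\[ \textup{(a)}\ \{A_\nn\}_n\approx\kappa;\qquad\textup{(b)}\ \{B_{\nn,m}\}_n\acs\{A_\nn\}_n;\qquad\textup{(c)}\ \kappa_m\to\kappa\text{ in measure}. \]
\end{proposition}
\begin{proof}
If (a) holds, then \eqref{eq:key} applied to $\{A_\nn-B_{\nn,m}\}_n\approx\kappa-\kappa_m$ gives
\[ \nu(\kappa-\kappa_m,2t)\le\limsup_n\nu(A_\nn-B_{\nn,m},t)\le\nu(\kappa-\kappa_m,t/2). \]
Hence (b) and (c) are equivalent, by \textbf{N\,1} and \textbf{N\,3}. If (b) and (c) hold, choose $\{G_\nn\}_n\approx\kappa$. We have just shown that $\{B_{\nn,m}\}_n\acs\{G_\nn\}_n$, so
\[ \limsup_n\nu(A_\nn-G_\nn,2t)\le\limsup_n\bigl[\nu(A_\nn-B_{\nn,m},t)+\nu(G_\nn-B_{\nn,m},t)\bigr]\xrightarrow{m\to\infty}0. \]
Thus $\{A_\nn-G_\nn\}_n\sim_\sigma0$, and (a) follows.
\end{proof}

\subsection{Band matrices}

\begin{lemma}\label{band}
Let $\mathcal K\subset\mathbb Z^d$ be finite and let $\{A_\nn\}_n$ be an $(r,s)$-block matrix-sequence with $(A_\nn)_{\ii,\jj}=O$ for $\ii-\jj\notin\mathcal K$. Suppose that, for each $\kk\in\mathcal K$, the limit
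\[ c_\kk(\xx)=\lim_n\,(A_\nn)_{\lceil\nn\xx\rceil,\lceil\nn\xx\rceil-\kk} \]
exists for a.e.\ $\xx\in[0,1]^d$. Then $\{A_\nn\}_n\approx\sum_{\kk\in\mathcal K}c_\kk(\xx)\e^{\im\kk\cdot\btheta}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{exist}, $c_\kk$ is the limit in measure of functions $c_{\kk,\nn}$ that take a constant value $c_{\kk,Q}$ on each set $\{\xx:\lceil\nn\xx\rceil\in Q\}$. Let $\kappa_\nn$ be equal to $\sum_\kk c_{\kk,Q}\e^{\im\kk\cdot\btheta_C}$ on each cell $C$ over $Q$. Since the cells shrink, $\kappa_\nn$ converges in measure to the stated symbol. It remains to show that $Z_\nn=A_\nn-\Phi_\nn(\kappa_\nn)$ is zero-distributed.

Fix $t>0$. Call an index $\ii$ in a box $Q$ \emph{good} if
\[ \ii-\kk\in Q\quad\text{and}\quad\|(A_\nn)_{\ii,\ii-\kk}-c_{\kk,Q}\|\le t\qquad\text{for all }\kk\in\mathcal K. \]
The first condition fails for $o(N)$ indices, because the sides of the boxes tend to infinity. So does the second, because $(A_\nn)_{\lceil\nn\xx\rceil,\lceil\nn\xx\rceil-\kk}-c_{\kk,\nn}(\xx)\to O$ in measure and each set $\{\xx:\lceil\nn\xx\rceil=\ii\}$ has measure $1/N$.

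Let $\ii\in Q$ be good. The block $(\Phi_\nn(\kappa_\nn))_{\ii,\jj}$ vanishes for $\jj\notin Q$, and for $\jj\in Q$ equation \eqref{eq:DFT} gives
\[ (\Phi_\nn(\kappa_\nn))_{\ii,\jj}=\sum_{\kk\in\mathcal K}\frac{c_{\kk,Q}}{|Q|}\sum_{C\text{ over }Q}\e^{-\im(\ii-\kk-\jj)\cdot\btheta_C}=\sum_{\kk\in\mathcal K}c_{\kk,Q}\,\delta_{\ii-\kk,\jj}. \]
Now set to zero the block rows of $Z_\nn$ that are not good, a change of rank $o(N)$. What remains consists of $|\mathcal K|$ block diagonals, each of norm at most $t$. By \eqref{eq:EY}, $\nu(Z_\nn,|\mathcal K|t)\to0$, and \textbf{N\,2} applies.
\end{proof}

\section{Rectangular GLT sequences}\label{glt}

\subsection{Fundamental examples}

\begin{proposition}\label{examples}
If $a:[0,1]^d\to\mathbb C^{r\times s}$ is continuous a.e., then $\{D_\nn(a)\}_n\approx a(\xx)$. If $f:[-\pi,\pi]^d\to\mathbb C^{r\times s}$ is in $L^1$, then $\{T_\nn(f)\}_n\approx f(\btheta)$.
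\end{proposition}
\begin{proof}
Lemma~\ref{band} covers $D_\nn(a)$, since $a(\lceil\nn\xx\rceil/\nn)\to a(\xx)$ a.e. It also covers $T_\nn(f)$ when $f$ is a trigonometric polynomial. For general $f$ we use a classical trace norm bound. With $\vv(\btheta)=[\e^{-\im\jj\cdot\btheta}]_{\jj=\bu}^\nn$, we have $T_\nn(f)=\int_\Omega\vv\vv^*\otimes f\dd\mu$ and $\|\vv\vv^*\|_1=N$, so
\[ t\,\nu(T_\nn(f),t)\le N^{-1}\|T_\nn(f)\|_1\le\int_\Omega\|f(\btheta)\|_1\dd\mu. \]
Take trigonometric polynomials $f_m\to f$ in $L^1$ and apply this bound to $f-f_m$. By \textbf{N\,3}, $\{T_\nn(f_m)\}_n\acs\{T_\nn(f)\}_n$, and Proposition~\ref{conv} gives the result.
\end{proof}

\subsection{Characterization of rectangular GLT sequences}

\begin{theorem}\label{same}
$\{A_\nn\}_n\glt\kappa$ if and only if $\{A_\nn\}_n\approx\kappa$. In this case, \eqref{eq:GLT} holds with $a_{i,m}\in C^\infty([0,1]^d)$ and with each $f_{i,m}$ of the form $\e^{\im\jj\cdot\btheta}E_{\alpha\beta}$, where $\jj\in\mathbb Z^d$ and $E_{\alpha\beta}$ belongs to the canonical basis of $\mathbb C^{r\times s}$.
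\end{theorem}
\begin{proof}
By Propositions~\ref{alg} and~\ref{examples}, any functions $a_{i,m},f_{i,m}$ allowed in Definition~\ref{defGLT} satisfy
\[ \Bigl\{\sum_iD_\nn(a_{i,m}I_r)T_\nn(f_{i,m})\Bigr\}_n\approx\kappa_m=\sum_ia_{i,m}(\xx)f_{i,m}(\btheta). \]
If $\kappa_m\to\kappa$ a.e., Proposition~\ref{conv} shows that the a.c.s.\ convergence in \eqref{eq:GLT} is equivalent to $\{A_\nn\}_n\approx\kappa$. It remains to find $\kappa_m\to\kappa$ a.e.\ with $a_{i,m},f_{i,m}$ of the special form. To do so, truncate $\kappa$, approximate the truncations in $L^2(\Omega)$ by Fourier sums in all $2d$ variables, and pass to an a.e.\ convergent subsequence.
\end{proof}

\begin{remark}\label{defs}
The definitions in \cite{bgd,rect} are known to be equivalent to Definition~\ref{defGLT} \cite{tensor}. This also follows from the results above. For square blocks, the definition in \cite{bgd} is \eqref{eq:GLT} with convergence in measure, Riemann-integrable coefficients, and each $\{D_\nn(aI)T_\nn(f)\}_n$ replaced by a locally Toeplitz sequence. The latter is an a.c.s.\ limit, as $\min(\mm)\to\infty$, of
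\[ \Bigl\{\sum_{\hh=\bu}^\mm a(\hh/\mm)\,\Pi_\hh T_\nn(f)\Pi_\hh\Bigr\}_n, \]
where $\Pi_\hh$ projects onto the block indices $(\hh-\bu)\lfloor\nn/\mm\rfloor<\ii\le\hh\lfloor\nn/\mm\rfloor$. By Lemma~\ref{band} for $\Pi_\hh$ and Propositions~\ref{alg} and~\ref{examples}, the displayed sequence is $\approx a(\lceil\mm\xx\rceil/\mm)f(\btheta)$. By Proposition~\ref{conv}, its a.c.s.\ limits are exactly the sequences $\approx a(\xx)f(\btheta)$, and the proof of Theorem~\ref{same} applies unchanged. For rectangular blocks, \cite{rect} requires that padding the blocks and the symbol with zeros give a square GLT sequence. Both adding and removing these zeros preserve $\approx$, by \eqref{eq:J}.
\end{remark}

\subsection{Relations between sequences of different block size}

Let $P_{k_1,k_2}$ be the permutation matrix with $P_{k_1,k_2}(\uu\otimes\vv)=\vv\otimes\uu$ for $\uu\in\mathbb C^{k_1}$ and $\vv\in\mathbb C^{k_2}$.

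\begin{theorem}\label{blocks}
\leavevmode
\begin{enumerate}[leftmargin=*]
\item Let $\{A_\nn\}_n\glt\kappa$. If $\tilde A_\nn$ and $\tilde\kappa$ are obtained by keeping the same fixed rows and columns in every block of $A_\nn$ and in $\kappa$, then $\{\tilde A_\nn\}_n\glt\tilde\kappa$.
\item For $1\le i\le\varrho$ and $1\le j\le\varsigma$, let $\{A_{\nn,ij}\}_n$ be an $(r_i,s_j)$-block matrix-sequence and $\kappa_{ij}$ an $r_i\times s_j$ symbol. Put $r=\sum r_i$ and $s=\sum s_j$, and let $A_\nn$ have the $r\times s$ blocks $(A_\nn)_{\ii,\jj}=[(A_{\nn,ij})_{\ii,\jj}]_{i,j}$. Then $\{A_\nn\}_n\glt[\kappa_{ij}]_{i,j}$ if and only if $\{A_{\nn,ij}\}_n\glt\kappa_{ij}$ for all $i,j$. Moreover,
\begin{equation}\label{eq:perm}
A_\nn=\Bigl(P_{r,N}\diag_iP_{r_i,N}^T\Bigr)\,[A_{\nn,ij}]_{i,j}\,\Bigl(P_{s,N}\diag_jP_{s_j,N}^T\Bigr)^T.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Extracting a submatrix and placing a matrix inside a larger zero matrix are both maps of the form $x\mapsto JxJ'$. All the GLT relations thus follow from \eqref{eq:J}, linearity, and Theorem~\ref{same}. For \eqref{eq:perm}, label the rows of $[A_{\nn,ij}]_{i,j}$ lexicographically by $(i,\ii,\alpha)$, with $1\le\alpha\le r_i$. The factor $\diag_iP_{r_i,N}^T$ sorts them by $(i,\alpha,\ii)$. Then $P_{r,N}$ sorts them by $(\ii,i,\alpha)$, which is their order in $A_\nn$. The columns are treated in the same way.
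\end{proof}

\section{Summary of the theory}\label{summ}

We have now proved every property listed in \cite[Section~5]{rect}. We keep the numbering used there, which omits the numbers 2 and 5.

\begin{theorem}\label{calculus}
Fix $d\ge1$ and $\nn=\nn(n)\in\mathbb N^d$ with $\min(\nn)\to\infty$. The following hold for all fixed block sizes for which the operations are defined.
\begin{enumerate}[leftmargin=48pt]
\item[\textup{\textbf{GLT\,0.}}] Every measurable $\kappa:\Omega\to\mathbb C^{r\times s}$ is the symbol of some $\{A_\nn\}_n\glt\kappa$. The symbols of such a sequence are exactly the functions equal to $\kappa$ a.e.
\item[\textup{\textbf{GLT\,1.}}] $\{A_\nn\}_n\glt\kappa$ implies $\{A_\nn\}_n\sim_\sigma\kappa$. For Hermitian $A_\nn$, it also implies $\{A_\nn\}_n\sim_\lambda\kappa$.
\item[\textup{\textbf{GLT\,3.}}] $\{T_\nn(f)\}_n\glt f(\btheta)$ for $f\in L^1$, and $\{D_\nn(a)\}_n\glt a(\xx)$ for a.e.\ continuous $a$. The block matrix-sequences with GLT symbol $O$ are exactly the zero-distributed ones.
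\item[\textup{\textbf{GLT\,4.}}] Let $\{A_\nn\}_n\glt\kappa$, $\{B_\nn\}_n\glt\xi$, and $\alpha,\beta\in\mathbb C$. Then
\[ \{A_\nn^*\}_n\glt\kappa^*,\quad\{\alpha A_\nn+\beta B_\nn\}_n\glt\alpha\kappa+\beta\xi,\quad\{A_\nn B_\nn\}_n\glt\kappa\xi. \]
If $\kappa$ has full rank a.e., then $\{A_\nn^\dag\}_n\glt\kappa^\dag$.
\item[\textup{\textbf{GLT\,6.}}] Blocks can be restricted and assembled as in Theorem~\ref{blocks}.
\item[\textup{\textbf{GLT\,7.}}] $\{A_\nn\}_n\glt\kappa$ if and only if $\{A_\nn\}_n$ is an a.c.s.\ limit of GLT sequences whose symbols converge to $\kappa$ in measure.
\item[\textup{\textbf{GLT\,8.}}] GLT sequences converge a.c.s.\ to a given GLT sequence if and only if their symbols converge in measure to its symbol.
\item[\textup{\textbf{GLT\,9.}}] Every GLT sequence satisfies \eqref{eq:GLT} with smooth $a_{i,m}$ and with $f_{i,m}$ of the form $\e^{\im\jj\cdot\btheta}E_{\alpha\beta}$.
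\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{same} gives \textbf{GLT\,9} and allows us to read $\glt$ as $\approx$. Then \textbf{GLT\,0} and \textbf{GLT\,1} are Lemma~\ref{exist} and Proposition~\ref{dist}. Property \textbf{GLT\,3} follows from Proposition~\ref{examples}, Definition~\ref{defapprox}, and \textbf{GLT\,1}. Property \textbf{GLT\,4} is Proposition~\ref{alg} together with the observation after Definition~\ref{defapprox}. Properties \textbf{GLT\,7} and \textbf{GLT\,8} follow from Proposition~\ref{conv}.
\end{proof}

\section{Application to higher-order FE discretizations}\label{appl}

\subsection{Problem formulation and Galerkin matrices}

Let $a\in L^1([0,1])$ be real-valued and let $\rho\in\mathbb R$. The problem studied in \cite{rect} is
\[ -(au')'+v'=f,\qquad-u'-\rho v=g\qquad\text{on }(0,1), \]
with $u$ and $v$ vanishing at both endpoints. Fix integers $0\le k<p$ and $0\le\ell<q$, and set $r=p-k$ and $s=q-\ell$. Take the B-splines of degree $p$ on the knots $0,\frac1n,\ldots,1$, with multiplicity $p+1$ at the endpoints and $r$ elsewhere. Discard the first and the last, and call the others $\varphi_1,\ldots,\varphi_{nr+k-1}$. Define $\psi_1,\ldots,\psi_{ns+\ell-1}$ in the same way from $q,\ell,s$. The Galerkin method with these bases for $u$ and $v$ leads to
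\[ K_n=\Bigl[\int_0^1a\varphi_i'\varphi_j'\Bigr]_{i,j},\qquad H_n=\Bigl[\int_0^1\varphi_i\psi_j'\Bigr]_{i,j},\qquad M_n=\Bigl[-\rho\int_0^1\psi_i\psi_j\Bigr]_{i,j}. \]
These are the matrices $A_n(1,1)$, $A_n(1,2)$, $A_n(2,2)$ of \cite{rect}. When $K_n$ is invertible, the Schur complement is $S_n=M_n-H_n^TK_n^{-1}H_n$.

\subsection{B-spline basis functions}

Let $\beta=(\beta_1,\ldots,\beta_r)^T$ consist of the first $r$ B-splines of degree $p$ on the knots $0,1,2,\ldots$, each repeated $r$ times. Let $\gamma=(\gamma_1,\ldots,\gamma_s)^T$ be its analog for $q$ and $s$. We need the following standard facts \cite{deBoor}, and their analogs for $\psi_i$ and $\gamma$.
\begin{enumerate}[label=\textbf{B\,\arabic*.},leftmargin=32pt]
\item The support of $\varphi_i$ lies within $O(1/n)$ of $i/(nr)$, uniformly in $i$.
\item $\varphi_{k+r(j-1)+t}(x)=\beta_t(nx-j+1)$ for $1\le t\le r$ and $1\le j\le n-\lceil(k+1)/r\rceil$.
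\item The $\beta_t$ are Lipschitz continuous with compact support. Their integer translates are the B-splines on a bi-infinite knot sequence, so a finite or infinite linear combination of them vanishes identically only if all its coefficients are zero.
\end{enumerate}
For $h\in\mathbb Z$, let
\[ K^{[h]}=\int_{\mathbb R}\beta'(y)\beta'(y+h)^T\dd y,\quad H^{[h]}=\int_{\mathbb R}\beta(y)\gamma'(y+h)^T\dd y,\quad M^{[h]}=\int_{\mathbb R}\gamma(y)\gamma(y+h)^T\dd y, \]
and define the trigonometric polynomials
\[ \kappa(\theta)=\sum_hK^{[h]}\e^{\im h\theta},\qquad\xi(\theta)=\sum_hH^{[h]}\e^{\im h\theta},\qquad\eta(\theta)=\sum_hM^{[h]}\e^{\im h\theta}. \]
In \cite{rect} they are called $\kappa_{[p,k]}$, $\xi_{[p,k;q,\ell]}$, and $\mu_{[q,\ell]}$.

\begin{lemma}\label{posdef}
$\kappa(\theta)$ is invertible for $0<|\theta|\le\pi$.
\end{lemma}
\begin{proof}
For $\vv\in\mathbb C^r$, let $w(y)=\sum_{j\in\mathbb Z}\e^{-\im j\theta}\beta(y-j)^T\vv$. Then $w(y+1)=\e^{-\im\theta}w(y)$, and expanding the square gives $\int_0^1|w'|^2=\vv^*\kappa(\theta)\vv$. If this is zero, then $w$ is constant on $[0,1]$. Since $\e^{-\im\theta}\ne1$, the constant is $0$. Hence $w\equiv0$, and $\vv=\mathbf0$ by \textbf{B\,3}.
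\end{proof}

\subsection{GLT analysis of the discretization matrices}

\begin{theorem}\label{FE}
Let $a\in L^1([0,1])$ be real-valued, $\rho\in\mathbb R$, $0\le k<p$, and $0\le\ell<q$. Then
\begin{equation}\label{eq:FE1}
\left\{\begin{bmatrix}n^{-1}K_n&H_n\\H_n^T&nM_n\end{bmatrix}\right\}_n\sim_{\sigma,\lambda}\begin{bmatrix}a(x)\kappa(\theta)&\xi(\theta)\\\xi(\theta)^*&-\rho\,\eta(\theta)\end{bmatrix}.
\end{equation}
If, in addition, every $K_n$ is invertible and $a\ne0$ a.e., then
\begin{equation}\label{eq:FE2}
\{nS_n\}_n\sim_{\sigma,\lambda}-\rho\,\eta(\theta)-\frac{\xi(\theta)^*\kappa(\theta)^{-1}\xi(\theta)}{a(x)}.
\end{equation}
\end{theorem}
\begin{proof}
As in \cite{rect}, we add a bounded number of rows and columns. Let $m=\max(k,\ell)$ and
\[ \hat K_n=I_{mr-k}\oplus n^{-1}K_n\oplus1,\qquad\hat H_n=O_{mr-k,\,ms-\ell}\oplus H_n\oplus0,\qquad\hat M_n=I_{ms-\ell}\oplus nM_n\oplus1. \]
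These matrices consist of $(n+m)\times(n+m)$ blocks of sizes $r\times r$, $r\times s$, and $s\times s$, respectively. By \textbf{B\,1}, they are block banded with a bandwidth independent of $n$.

Fix $h\in\mathbb Z$ and a Lebesgue point $x\in(0,1)$ of $a$, and let $i=\lceil(n+m)x\rceil$. By \textbf{B\,2}, for large $n$ the block index $i$ corresponds to the basis functions $z\mapsto\beta(nz-i+m+1)$ and $z\mapsto\gamma(nz-i+m+1)$, and likewise for $i-h$. A change of variable gives $(\hat H_n)_{i,i-h}=H^{[h]}$, $(\hat M_n)_{i,i-h}=-\rho M^{[h]}$, and
\[ (\hat K_n)_{i,i-h}=\int_{\operatorname{supp}\beta}a\Bigl(\frac{y+i-m-1}n\Bigr)\beta'(y)\beta'(y+h)^T\dd y. \]
Thus, for a constant $c$ independent of $n$,
\[ \|(\hat K_n)_{i,i-h}-a(x)K^{[h]}\|\le cn\int_{|z-x|\le c/n}|a(z)-a(x)|\dd z\to0. \]
Almost every $x$ is a Lebesgue point. Lemma~\ref{band}, with $d=1$ and $\nn=n+m$, and Theorem~\ref{same} therefore give
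\[ \{\hat K_n\}_n\glt a(x)\kappa(\theta),\qquad\{\hat H_n\}_n\glt\xi(\theta),\qquad\{\hat M_n\}_n\glt-\rho\,\eta(\theta). \]
Since $\hat H_n$ is real, $\{\hat H_n^T\}_n\glt\xi(\theta)^*$.

By \textbf{GLT\,6}, the symmetric matrices $\Bigl[\begin{smallmatrix}\hat K_n&\hat H_n\\\hat H_n^T&\hat M_n\end{smallmatrix}\Bigr]$ are permutation similar to a GLT sequence with the symbol in \eqref{eq:FE1}. They are also permutation similar to the direct sum of the matrices in \eqref{eq:FE1} and an identity matrix of fixed size. Such a summand does not affect distributions, so \textbf{GLT\,1} gives \eqref{eq:FE1}.

Under the additional hypotheses, $\hat K_n$ is invertible, and $a(x)\kappa(\theta)$ is invertible a.e.\ by Lemma~\ref{posdef}. By \textbf{GLT\,4}, the symmetric matrices
\[ \hat M_n-\hat H_n^T\hat K_n^{-1}\hat H_n=I_{ms-\ell}\oplus nS_n\oplus1 \]
form a GLT sequence with the symbol in \eqref{eq:FE2}. Now \textbf{GLT\,1} gives \eqref{eq:FE2}.
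\end{proof}

\end{document}
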